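# Is a higher convolution power easier to estimate? Rate profiles in the additive noise model

Claude

*Autonomous unpublished manuscript*

**Abstract** – An unknown density $f$ is observed through $n$ independent copies of $Y=X+Z$, where $X$ has density $f$ and the independent noise $Z$ has a known density $g$. Let $R_m(n)$ be the minimax mean integrated squared error for estimating the $m$-fold convolution of $f$ over a fixed class. We ask how $R_m(n)$ can vary with $m$. For every $g$ and every convex class bounded in $L^2$, we prove that it is nonincreasing and log-convex in $m$, up to factors depending only on $m$. Without convexity this fails: under uniform noise there is a class on which all even powers have risk $O(1/n)$ and all odd powers have risk $n^{-1/2+o(1)}$. For compactly supported $g$, we determine all possible sequences of rate exponents, truncated at the parametric value 1, for convex and for arbitrary classes. We do so in two settings: band-limited densities, when the noise has a Fourier zero inside the band and none at its ends, and Sobolev-type densities, when $g$ is infinitely differentiable. In both settings, the possible sets of orders with parametric rate are exactly the sets that are saturated in the sense of numerical semigroup theory.

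**Index Terms** – convolution power, deconvolution, compactly supported noise, minimax risk, saturated semigroup

## 1 INTRODUCTION

Suppose that $Y_1,\dots,Y_n$ are i.i.d. copies of

$$Y=X+Z, \tag{1}$$

where $X$ and $Z$ are independent, the density $f$ of $X$ is unknown, and the density $g$ of $Z$ is known. Optimal rates for recovering $f$ go back to Carroll-Hall [1] and Fan [2]. Noise whose Fourier transform $g^{\rm ft}$ has real zeros is treated in Hall-Meister [3], Belomestny-Goldenshluger [4] and Goldenshluger-Kim [5].

Sometimes the quantity of interest is a total, such as the sum of $m$ insurance claims, while the data are noisy records of single terms. The target is then

$$f_m=f*\dots*f\quad(m\text{ factors}). \tag{2}$$

Without noise, Frees [6] found that such densities can be estimated at the parametric rate; see also Chesneau et al. [7]. In model (1), Chesneau et al. [8] obtained risk bounds for nonvanishing $g^{\rm ft}$, including conditions for the parametric rate. Phuong [9] allowed any compactly supported $g\in L^2(\mathbb R)$ and proved the bound $O((\ln n)^{-m\alpha})$ for a ridge estimator over

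$$\mathcal F(\alpha,L)=\Big\{\text{densities }\phi:\ \int|\phi^{\rm ft}(t)|^2(1+t^2)^\alpha dt\le L,\ \ \sup_t|\phi^{\rm ft}(t)|^2(1+t^2)^\alpha\le L\Big\}.$$

These upper bounds improve as $m$ grows, but they concern particular estimators and classes. We ask whether the problem itself must become easier, and which patterns of difficulty are possible. For a nonempty class $\mathcal C$ of densities, bounded in $L^2(\mathbb R)$, put

$$R_m(n)=\inf_{\hat f}\sup_{f\in\mathcal C}\mathbb E\|\hat f-f_m\|_2^2,\qquad \rho(m)=\min\Big\{1,\ \liminf_{n\to\infty}\frac{\ln(1/R_m(n))}{\ln n}\Big\}. \tag{3}$$

We call $\rho$ the *profile* of $\mathcal C$.

A zero of $g^{\rm ft}$ gives a reason to doubt monotonicity. Take a density $\phi$ with $\phi^{\rm ft}$ supported in $[-1,1]$. The densities $\phi(x)(1\pm\cos2\pi x)$ have the $m$-fold convolutions

$$\phi_m(x)\big(1+(\pm1)^m2^{1-m}\cos2\pi x\big).$$

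If $\phi$ is widely spread, uniform noise on a unit interval nearly erases the sign. Odd powers depend on this sign, and even powers do not.

We prove three results.

- For convex classes and any noise, $R_m(n)$ is nonincreasing and log-convex in $m$ up to factors depending only on $m$, at every sample size (Theorem 4).
- For compactly supported noise, we characterize all profiles of convex classes and of arbitrary classes in two settings. These are band-limited densities with a zero of $g^{\rm ft}$ inside the band, and subclasses of $\mathcal F(\alpha,L)$ with $g\in C^\infty$ (Theorem 7).
- In the same settings, we characterize the sets $\{m:R_m(n)=O(1/n)\}$ (Corollary 8).

General minimax theory over convex classes covers linear functionals (Donoho-Liu [10]) and the density itself (Shrotriya-Neykov [11]). As far as we know, the relations between the minimax risks of different convolution powers have not been studied.

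Section 2 constructs the estimators, Section 3 contains the results and proofs, and Section 4 concludes.

We write $\mathbb N=\{1,2,\dots\}$ and $\phi^{\rm ft}(t)=\int\phi(x)e^{itx}dx$. The density of $Y$ is $h=f*g$. The function $\hat h^{\rm ft}(t)=n^{-1}\sum_je^{itY_j}$ has mean $f^{\rm ft}(t)g^{\rm ft}(t)$ and variance at most $1/n$. Estimators may be randomized, which by Jensen's inequality does not change (3). The letter $C$ denotes positive constants that may change from line to line, and $u\asymp v$ means $C^{-1}v\le u\le Cv$.

## 2 METHODS

Our method turns estimators of some powers into estimators of others. A *task* is a pair $(\Phi,\xi)$ with $0<\xi\le1$ and $\Phi:\mathcal C\to L^{2\xi}(\mathbb R)$. The *risk* of an estimator $H$ in this task is

$$\sup_{f\in\mathcal C}\mathbb E\int|H-\Phi(f)|^{2\xi}dt.$$

When $\xi$ is not mentioned, it equals 1. By Parseval's identity, the task $(f^{\rm ft})^m$ has minimax risk $2\pi R_m(n)$. We also use the task $J_m(f^{\rm ft})$, where

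$$J_m(z)=z|z|^{m-1}.$$

It has the same modulus as $(f^{\rm ft})^m$ but keeps the whole phase of $f^{\rm ft}$.

**Selection.** Suppose that $H_j$ has risk at most $e_j\in(0,\infty)$ in the task $(\Phi_j,\xi_j)$, for $j=1,\dots,v$. Put

$$Q(\phi)=\sum_{j=1}^v\frac1{e_j}\int|H_j-\Phi_j(\phi)|^{2\xi_j}dt.$$

The spaces $L^{2\xi_j}(\mathbb R)$ are separable. We can therefore fix a sequence in $\mathcal C$ whose image under $(\Phi_1,\dots,\Phi_v)$ is dense in the image of $\mathcal C$. Let $\tilde f$ be its first term with $Q(\tilde f)<\inf_{\mathcal C}Q+1$. This is the usual minimum distance device. It gives one estimator serving several targets, in the spirit of Bickel-Ritov [12].

**Dilution.** Now let $\mathcal C$ be convex, and let $H$ be an estimator of $(f^{\rm ft})^m$ from $n$ observations. Suppose that we have only a block of $n'=\lfloor n/2\rfloor$ observations. Fix $\phi\in\mathcal C$ and $\lambda\in[0,1/4]$.

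Draw $n$ independent Bernoulli($\lambda$) labels, conditioned on their sum being at most $n'$. At each label 1, place a new observation from the block. At each label 0, place an independent simulated variable with density $\phi*g$. Applying $H$ to this sample gives $H_{\phi,\lambda}$.

Do this for $\lambda=j/(4m)$, $j=0,\dots,m$, reusing the block. Let $P_\phi(\lambda)$ be the $L^2$-valued polynomial of degree at most $m$ that interpolates the results. Simulating extra contamination and then extrapolating recalls the SIMEX method of Cook-Stefanski [13] and the random self-reduction of polynomials in Lipton [14].

**Recovery of the phase.** Take two disjoint blocks of $n'$ observations and fix any $\phi_0\in\mathcal C$. From the first block compute $P_{\phi_0}(1)$, and apply selection to it for the single task $(f^{\rm ft})^m$. This gives a pilot $\tilde\phi\in\mathcal C$. Put $w=\tilde\phi^{\rm ft}$. From the second block compute

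$$H^*=\Big(\frac{|w|}{w}\Big)^{m-1}\Big(P_{\tilde\phi}(0)+\frac1mP'_{\tilde\phi}(0)\Big), \tag{4}$$

with $|w|/w=1$ where $w=0$.

## 3 RESULTS

We begin with the risks of these estimators.

**Proposition 1.** *The estimator $\Phi_j(\tilde f)$ has risk at most $(4v+2)e_j$ in the $j$-th task, for every $j=1,\dots,v$.*

*Proof.* Since $|z+w|^{2\xi}\le2|z|^{2\xi}+2|w|^{2\xi}$,

$$\frac1{e_j}\int|\Phi_j(\tilde f)-\Phi_j(f)|^{2\xi_j}dt\le2Q(\tilde f)+2Q(f)\le4Q(f)+2.$$

Finally, $\mathbb EQ(f)\le v$. ∎

**Proposition 2.** *Let $\mathcal C$ be convex. If $H$ has risk at most $e>0$ for $(f^{\rm ft})^m$, then $H^*$ has risk at most $Ce$ for $J_m(f^{\rm ft})$, where $C$ depends only on $m$.*

*Proof.* Write $z=f^{\rm ft}$. The diluted sample has the law of an i.i.d. sample from $((1-\lambda)\phi+\lambda f)*g$, conditioned on at most $n'$ labels being 1. By Markov's inequality, this event has probability at least $1/2$. The mixture belongs to $\mathcal C$, so

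$$\mathbb E\big\|H_{\phi,\lambda}-((1-\lambda)\phi^{\rm ft}+\lambda z)^m\big\|_2^2\le2e.$$

The function estimated here is a polynomial of degree at most $m$ in $\lambda$. Its values at 0 and 1 and its derivative at 0 are linear combinations of its values at the nodes, with coefficients depending only on $m$. Hence, uniformly in $f,\phi\in\mathcal C$,

$$\mathbb E\|P_\phi(1)-z^m\|_2^2\le Ce,\qquad \mathbb E\Big\|P_\phi(0)+\frac1mP_\phi'(0)-(\phi^{\rm ft})^{m-1}z\Big\|_2^2\le Ce.$$

The first bound and Proposition 1 give $\mathbb E\|w^m-z^m\|_2^2\le Ce$. The second bound, applied conditionally on the pilot, gives $\mathbb E\|H^*-|w|^{m-1}z\|_2^2\le Ce$. Considering the cases $|w|\ge|z|$ and $|w|<|z|$, we also have

$$\big||w|^{m-1}z-J_m(z)\big|=\big||w|^{m-1}-|z|^{m-1}\big|\,|z|\le\big||w|^m-|z|^m\big|\le|w^m-z^m|.$$

The triangle inequality finishes the proof. ∎

The following notation lets us compare different tasks. For complex numbers $z,w$, let $r=\max\{|z|,|w|\}$. Let $\zeta$ be the number of smaller modulus divided by the other one, with $\zeta=1$ if $r=0$. Thus $|\zeta|\le1$. When $z=f^{\rm ft}(t)$ and $w=\tilde f^{\rm ft}(t)$, we also have $r\le1$.

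**Lemma 3.** *For $k\in\mathbb N$,*

$$|z^k-w^k|=r^k|1-\zeta^k|\le kr^k|1-\zeta|,\qquad r^k|1-\zeta|\le2|J_k(z)-J_k(w)|.$$

*Proof.* The first assertion follows from the geometric sum. For the second, put $\zeta'=\zeta|\zeta|^{k-1}$, so that $|J_k(z)-J_k(w)|=r^k|1-\zeta'|$. Then

$$|\zeta-\zeta'|=|\zeta|-|\zeta'|\le1-|\zeta'|\le|1-\zeta'|,$$

and hence $|1-\zeta|\le2|1-\zeta'|$. ∎

**Theorem 4.** *Let $g$ be any density, let $\mathcal C$ be a nonempty class of densities bounded in $L^2(\mathbb R)$, and let $n\ge1$.*

*(a) If $K\subset\{1,\dots,m\}$ is nonempty and $\gcd K$ divides $m$, then $R_m(n)\le C\sum_{k\in K}R_k(n)$.*

*(b) If $\mathcal C$ is convex, then*

$$R_{m+1}(n)\le CR_m(n)\quad(m\ge1),\qquad R_m(n)^2\le CR_{m-1}(n)R_{m+1}(n)\quad(m\ge2).$$

*(c) If $\mathcal C\subset\mathcal F(\alpha,L)$ is convex and $\alpha>0$, then $R_m(n)\ge C^{-1}R_1(n)^{m+(m-1)/(2\alpha)}$.*

*The constants depend only on $m$ in (a) and (b), and only on $m,\alpha,L$ in (c).*

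*Proof.* Take numbers $e_k>R_k(n)$. In each part we let $e_k\downarrow R_k(n)$ at the end.

(a) By Proposition 1 there is an estimator $\tilde f\in\mathcal C$ such that

$$\mathbb E\int r^{2k}|1-\zeta^k|^2dt\le Ce_k\qquad(k\in K,\ f\in\mathcal C). \tag{5}$$

The polynomials $1-\zeta^k$, $k\in K$, have greatest common divisor $1-\zeta^{\gcd K}$, which divides $1-\zeta^m$. Bézout's identity therefore gives $|1-\zeta^m|^2\le C\sum_{k\in K}|1-\zeta^k|^2$ on the closed unit disc. Since $r^{2m}\le r^{2k}$, the estimator $\tilde f_m$ satisfies the required bound.

(b) For any finite $K\subset\mathbb N$, Propositions 1 and 2 and Lemma 3 give $\tilde f\in\mathcal C$ such that

$$\Delta_k:=\mathbb E\int r^{2k}|1-\zeta|^2dt\le Ce_k\qquad(k\in K,\ f\in\mathcal C), \tag{6}$$

with $C$ depending only on $K$. For every $k\in\mathbb N$ we have $2\pi\mathbb E\|\tilde f_k-f_k\|_2^2\le k^2\Delta_k$. Moreover $\Delta_{m+1}\le\Delta_m$ because $r\le1$, and $\Delta_m^2\le\Delta_{m-1}\Delta_{m+1}$ by the Cauchy-Schwarz inequality. Apply (6) with $K=\{m\}$ and $K=\{m-1,m+1\}$, respectively.

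(c) Use (6) with $K=\{m\}$. As $|1-\zeta|\le2$, it gives $\mathbb E\int|\tilde f^{\rm ft}-f^{\rm ft}|^{2m}dt\le Ce_m$. Hölder's inequality on $[-u,u]$ and the Sobolev bound outside this interval yield

$$2\pi R_1(n)\le Cu^{1-1/m}e_m^{1/m}+4Lu^{-2\alpha}.$$

Choose $u=e_m^{-1/((2\alpha+1)m-1)}$. ∎

**Remark 5.** The class $\mathcal F(\alpha,L)$ is convex, so (b) and (c) apply to the problem of [9] for every noise density. Part (c) converts any minimax lower bound for ordinary deconvolution over this class into a lower bound for each $f_m$. In particular, if $f$ cannot be estimated at a polynomial rate, then no $f_m$ can.

We now determine which profiles occur. From here on, $g$ is supported in $[-M,M]$, so $g^{\rm ft}$ is entire. We consider two settings. Each has an ambient class $\mathcal A$ and an *anchor* $(p,s)$.

**(I)** Let $\Omega>0$. Assume that $g^{\rm ft}(\Omega)\ne0$ and that $g^{\rm ft}$ has a zero in $(0,\Omega)$. Let $\mu$ be the largest multiplicity of such a zero. The class $\mathcal A$ consists of all densities whose Fourier transforms vanish outside $[-\Omega,\Omega]$, and

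$$(p,s)=\Big(\frac1{2\mu},\frac1{2\mu}\Big).$$

**(II)** Assume that $g\in C^\infty(\mathbb R)$. Here $\mathcal A=\mathcal F(\alpha,L)$ with $\alpha>1/2$ and $L>1$, and

$$(p,s)=\Big(\frac1{2\alpha+1},0\Big).$$

The next lemma says that the anchor behaves like a fractional order $p$ at which the exponent $s$ is always available.

**Lemma 6.** *In either setting, for every $\varepsilon>0$ there are $\xi\in(0,1)$ with $|\xi-p|<\varepsilon$ and an estimator $H$ such that*

$$\sup_{f\in\mathcal A}\mathbb E\int|H-f^{\rm ft}|^{2\xi}dt=O(n^{-s+\varepsilon}).$$

*Proof.* In (I), take $\xi<p$ and $H=\mathbf 1_{[-\Omega,\Omega]}\hat h^{\rm ft}/g^{\rm ft}$. The risk is at most $n^{-\xi}\int_{-\Omega}^\Omega|g^{\rm ft}|^{-2\xi}dt$. The integral is finite because $2\xi\mu<1$.

In (II), take $\xi>p$ and $H=0$. By Hölder's inequality,

$$\int|f^{\rm ft}|^{2\xi}dt\le L^\xi\Big(\int(1+t^2)^{-\alpha\xi/(1-\xi)}dt\Big)^{1-\xi}<\infty.\qquad∎$$

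Call a line $\ell(k)=ak+c$ *admissible* if $a\ge0$ and $\ell(p)\ge s$. For $d\in\{2,3,\dots\}\cup\{\infty\}$, define

$$\ell^{(d)}(k)=\begin{cases}\ell(k),&d\nmid k,\\ +\infty,&d\mid k,\end{cases}$$

with the convention that $\infty$ divides no positive integer. Our main result is as follows.

**Theorem 7.** *Assume (I) or (II), and let $\rho:\mathbb N\to\mathbb R$.*

*(a) The function $\rho$ is the profile of a nonempty class $\mathcal C\subset\mathcal A$ if and only if*

$$\rho(m)=\min\Big\{1,\ \inf_{\nu\in\mathbb N}\ell_\nu^{(d_\nu)}(m)\Big\}\qquad(m\in\mathbb N) \tag{7}$$

*for some admissible lines $\ell_\nu$ and some $d_\nu\in\{2,3,\dots\}\cup\{\infty\}$.*

*(b) It is the profile of a nonempty convex class $\mathcal C\subset\mathcal A$ if and only if $\rho\le1$ and the polygonal line through*

$$(p,s),\ (1,\rho(1)),\ (2,\rho(2)),\ \dots$$

*is nondecreasing and concave.*

*In both cases the class can be chosen so that $R_m(n)=O(n^{-\rho(m)})$ for every $m$, and $R_m(n)=n^{-\rho(m)+o(1)}$ whenever $\rho(m)<1$.*

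*Proof.* The condition in (b) is equivalent to (7) with all $d_\nu=\infty$. Indeed, an infimum of admissible lines, truncated at 1, is nondecreasing and concave on $[p,\infty)$. Its value at $p$ is at least $s$, and lowering the first vertex of the polygon to $(p,s)$ preserves both properties. Conversely, the lines containing the edges of a polygon as in (b) are admissible and give (7).

Steps 1 and 2 prove necessity. Steps 3 to 5 prove sufficiency.

*Step 1: supporting lines and witnesses.* Let $\rho$ be the profile of $\mathcal C\subset\mathcal A$. Put $\rho(p)=s$ and

$$E_d=\{p\}\cup\{k\in\mathbb N:d\nmid k\}.$$

Fix $m$. It suffices to find $d\nmid m$ and a nondecreasing line $\ell$ such that

$$\ell(m)=\rho(m),\qquad \ell\ge\rho\ \text{ on }E_d, \tag{8}$$

with $d=\infty$ if $\mathcal C$ is convex. Such lines, one for each $m$, give (7).

We claim that if (8) is impossible for a given $d\nmid m$, then there are $y,k\in E_d$ and $\theta\in(0,1)$ with

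$$\theta y+(1-\theta)k<m,\qquad \theta\rho(y)+(1-\theta)\rho(k)>\rho(m). \tag{9}$$

We call $(y,k,\theta)$ a *witness* for $d$, with indices $y$ and $k$.

To prove the claim, take the line through $(m,\rho(m))$ with slope

$$a=\max\Big\{0,\ \sup_{k\in E_d,\ k>m}\frac{\rho(k)-\rho(m)}{k-m}\Big\}.$$

It dominates $\rho$ on $E_d\cap[m,\infty)$, so it must fail to do so at some $y\in E_d$ with $y<m$. If $a=0$, then $\rho(y)>\rho(m)$, and we take $k=y$. If $a>0$, then some $k\in E_d$ with $k>m$ satisfies

$$\frac{\rho(k)-\rho(m)}{k-m}>\frac{\rho(m)-\rho(y)}{m-y}.$$

Any $\theta$ slightly larger than $(k-m)/(k-y)$ then gives (9).

*Step 2: witnesses yield an estimator that is too good.* Suppose that every $d\nmid m$, including $d=\infty$, has a witness.

For a point $\zeta_0$ of the closed unit disc, let $d(\zeta_0)$ be its order if it is a root of unity with $\zeta_0^m\ne1$. Otherwise put $d(\zeta_0)=\infty$. Then $d(\zeta_0)\nmid m$. For every integer $j\in E_{d(\zeta_0)}$, the function $(1-\zeta^m)/(1-\zeta^j)$ has no pole at $\zeta_0$. Indeed, either $\zeta_0^j\ne1$, or numerator and denominator both have a simple zero there.

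By compactness of the disc, we obtain a finite list of witnesses and a constant $C$ with the following property. For each $|\zeta|\le1$, some witness in the list satisfies

$$|1-\zeta^m|\le C|1-\zeta^j|\quad\text{for each of its integer indices }j. \tag{10}$$

Let $\sigma$ be the minimum of $\theta\rho(y)+(1-\theta)\rho(k)$ over the list, so that $\rho(m)<\sigma\le1$. Choose $0<\varepsilon<\sigma-\rho(m)$ and $\xi$ as in Lemma 6. Take $\varepsilon$ so small that the first inequality in (9) holds throughout the list when $p$ is replaced by $\xi$. Put

$$G_j=r^{2j}|1-\zeta^j|^2\quad(j\in\mathbb N),\qquad G_p=r^{2\xi}|1-\zeta|^{2\xi}.$$

By (3), Lemma 6 and Proposition 1, a single estimator $\tilde f\in\mathcal C$ satisfies

$$\sup_{f\in\mathcal C}\mathbb E\int G_j\,dt=O(n^{-\rho(j)+\varepsilon}) \tag{11}$$

for all indices $j$ in the list, including $j=p$ if it occurs. We have $r\le1$ and $|1-\zeta^m|^2\le4m^2|1-\zeta|^{2\xi}$. Together with (9) and (10), this gives

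$$r^{2m}|1-\zeta^m|^2\le C\sum_{(y,k,\theta)}G_y^\theta G_k^{1-\theta}, \tag{12}$$

where the sum runs over the list. Hölder's inequality and (11) now yield $R_m(n)=O(n^{-\sigma+\varepsilon})$. This contradicts (3). Hence (8) holds for some $d\nmid m$.

If $\mathcal C$ is convex, suppose only that $d=\infty$ has a witness, and let the list consist of this witness. For integer $j$, redefine $G_j=r^{2j}|1-\zeta|^2$. Proposition 2 and Lemma 3 show that (11) can still be achieved. Inequality (12) follows from $|1-\zeta^m|\le m|1-\zeta|$. We reach the same contradiction, so (8) holds with $d=\infty$.

*Step 3: construction of a class.* Let $\rho$ be given by (7), so that $0\le\rho\le1$. The class will have one unknown coefficient for each large integer $q$. This coefficient multiplies two perturbations. The first is hidden by the noise and creates the loss. The second reveals the coefficient at a prescribed sample size $n_q$, up to logarithmic factors. Hiding a perturbation near a zero of $g^{\rm ft}$ is a familiar lower bound device; see [3, 5].

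We first prepare the lines. In (II), replace each $\ell_\nu$ by the lines $\ell_\nu(k)+(k-p)/j$, $j\in\mathbb N$, keeping $d_\nu$. All slopes are then positive. In both settings, discard the lines with $\ell(1)\ge1$. Neither operation changes (7).

If no line remains, then $\rho\equiv1$, and the class consisting of the single density $b$ defined below suffices. Otherwise enumerate the remaining pairs $(\ell_\nu,d_\nu)$ by $\mathbb N$, with repetitions if necessary. In (I), every intercept $c$ is positive, because $(1-p)c=\ell(p)-p\ell(1)>s-p=0$.

Choose $0<\tau\le1/12$ such that $|g^{\rm ft}|\ge1/2$ on $[-3\tau,3\tau]$. In (II), also require $(1+9\tau^2)^\alpha\le L$. Let $b$ be the density with

$$b^{\rm ft}(t)=(1-|t|/\tau)_+\,e^{-|t|},$$

and put $b_{[W]}(x)=W^{-1}b(x/W)$ for $W\ge1$. For $j\ge0$,

$$|b_{[W]}^{(j)}(x+y)|\le C_jW^{-j}b_{[W]}(x)\qquad(x\in\mathbb R,\ |y|\le M). \tag{13}$$

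Indeed, the Cauchy density satisfies this bound with $W=1$, and $b$ is its convolution with a Fejér density. Scaling gives (13). The case $j=0$ also gives $b_{[W]}*g\asymp b_{[W]}$, uniformly in $W$.

In (I), fix a zero $t_0\in(3\tau,\Omega)$ of multiplicity $\mu$, and an integer $q_0\ge1$ with $t_0+2^{1-q_0}<\Omega$. In (II), put $q_0=1$. Assign to each integer $q\ge q_0$ the index $\nu$ for which $2^{\nu-1}$ is the largest power of 2 dividing $q$. The integers assigned to a given $\nu$ form an arithmetic progression.

In formulas involving $q$, the symbols $\ell,a,c,d$ refer to its assigned pair. Define

$$\begin{aligned}
&n_q=2^{q/c},&&t_q=t_0+3\cdot2^{-q-1}&&\text{in (I)},\\
&n_q=2^{q/(ap)},&&t_q=2^q+\tfrac12&&\text{in (II)},
\end{aligned}$$

and

$$W_q=\max\{1,n_q^c\},\qquad N_q=\lceil n_q^{-c}\rceil,\qquad \omega_q=2\tau+3\tau2^{-q-1}.$$

Then $n_q^{-c}\le N_q/W_q\le2n_q^{-c}$. In (I) we have $W_q=2^q$ and $N_q=1$. In (II) we have $N_q\le2^q$, since $-c\le ap$.

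Let $\epsilon_j=\pm1$ be the Rudin-Shapiro signs. They satisfy $|\sum_{j=0}^{N-1}\epsilon_je^{ijx}|\le5\sqrt N$ for all $N$ and $x$; see Rudin [15]. For a constant $0<\eta\le1/60$, set

$$U_q(x)=\frac\eta q\,n_q^{-a/2}\,b_{[W_q]}(x)\sum_{j=0}^{N_q-1}\epsilon_je^{-i(t_q+j)x},\qquad V_q(x)=\eta\,n_q^{-1/2}\,b_{[2^{q+1}]}(x)e^{-i\omega_qx},$$

$$B_q=\tfrac12\big(b_{[W_q]}+b_{[2^{q+1}]}\big).$$

The transform $V_q^{\rm ft}$ vanishes outside $2\tau+\tau(2^{-q},2^{1-q})$. The transform $U_q^{\rm ft}$ consists of $N_q$ disjoint bumps. They lie in $t_0+(2^{-q},2^{1-q})$ in (I), and in $(2^q,2^{q+1})$ in (II). All these intervals are pairwise disjoint and lie to the right of $\tau$. Each $B_q^{\rm ft}$ vanishes outside $[-\tau,\tau]$.

Let $\Gamma_q=[0,1]$ if $d=\infty$, and $\Gamma_q=\{1,e^{2\pi i/d}\}$ otherwise. Choose weights $\beta_q$ proportional to $q^{-2}$ with $\sum_{q\ge q_0}\beta_q=1$. Let $\mathcal C$ consist of the functions

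$$f^\gamma=\sum_{q\ge q_0}\beta_q\Big(B_q+2\operatorname{Re}\big[\gamma_q(U_q+V_q)\big]\Big),\qquad\gamma_q\in\Gamma_q. \tag{14}$$

This class is convex if all $d_\nu=\infty$.

Since $a\ge0$ and $a+c=\ell(1)\ge0$, we have $n_q^{-a}N_q\le2$. Thus $2|U_q|+2|V_q|\le B_q/2$, and

$$f^\gamma\ge\tfrac12\sum_q\beta_qB_q>0. \tag{15}$$

The series (14) converges in $L^1$, and $U_q,V_q$ have integral zero. Hence $f^\gamma$ is a density. In (I), its Fourier transform vanishes outside $[-\Omega,\Omega]$, so $f^\gamma\in\mathcal A$.

In (II), consider $|(f^\gamma)^{\rm ft}(t)|^2(1+t^2)^\alpha$. On $[-3\tau,3\tau]$ it is at most $L$, and its integral there is at most $L/2$. For $2^q<|t|<2^{q+1}$, the identity $n_q^{-a}=2^{-(2\alpha+1)q}$ bounds it by $5^\alpha\eta^2\beta_q2^{-q}$. It vanishes elsewhere. So $f^\gamma\in\mathcal F(\alpha,L)$ once $\eta$ is chosen with $4\cdot5^\alpha\eta^2\le L$.

Finally, disjointness of the Fourier supports and the relation $N_q/W_q\asymp n_q^{-c}$ give

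$$\|f^\gamma_m-f^{\gamma'}_m\|_2^2\asymp\sum_q|\gamma_q^m-(\gamma_q')^m|^2\,\beta_q^{2m}\big(q^{-2m}n_q^{-\ell(m)}+2^{-q}n_q^{-m}\big). \tag{16}$$

The constants here depend only on $m,\eta,\tau$.

*Step 4: upper bound.* We have $(f^\gamma)^{\rm ft}(\omega_q)=\eta\beta_qn_q^{-1/2}\gamma_q$. Let $\hat\gamma_q$ be a point of $\Gamma_q$ nearest to

$$\frac{n_q^{1/2}\,\hat h^{\rm ft}(\omega_q)}{\eta\beta_q\,g^{\rm ft}(\omega_q)}.$$

Since $|g^{\rm ft}(\omega_q)|\ge1/2$ and $0\le\rho(m)\le1$,

$$\mathbb E|\hat\gamma_q-\gamma_q|^2\le C\min\Big\{1,\frac{n_q}{\beta_q^2n}\Big\}\le C\beta_q^{-2}\Big(\frac{n_q}n\Big)^{\rho(m)}.$$

Apply (16) with $\gamma'=\hat\gamma$. The terms with $d\mid m$ vanish. In every other term, both $\ell(m)$ and $m$ are at least $\rho(m)$. Therefore

$$R_m(n)\le Cn^{-\rho(m)}\sum_q(q^{-2m}+2^{-q})=O(n^{-\rho(m)}).$$

*Step 5: lower bound.* Fix $m$ and an index $\nu$ with $d_\nu\nmid m$. Consider only integers $q$ assigned to $\nu$. Constants may now depend on $\nu$, but not on $q$. We claim that

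$$|U_q*g|+|V_q*g|\le Cn_q^{-1/2}B_q. \tag{17}$$

For $V_q$, this follows from (13). For $U_q$, we must bound

$$I(x,t)=\int b_{[W_q]}(x-y)e^{ity}g(y)\,dy\qquad\text{at }t=t_q+j,\quad 0\le j<N_q.$$

In (I), expand $b_{[W_q]}(x-y)$ in powers of $y$ through degree $\mu-1$. For $0\le k<\mu$,

$$\Big|\int y^ke^{it_qy}g(y)\,dy\Big|=|(g^{\rm ft})^{(k)}(t_q)|\le CW_q^{k-\mu}.$$

By (13), each term of the expansion and the remainder contribute at most $CW_q^{-\mu}b_{[W_q]}(x)$. Hence

$$|U_q*g|\le Cn_q^{-(a+2\mu c)/2}\,b_{[W_q]}.$$

As $a+2\mu c=\ell(p)/p\ge1$, this gives (17).

In (II), integrating by parts $k$ times and using (13) gives $|I(x,t)|\le C_kt^{-k}b_{[W_q]}(x)$. There are at most $2^q$ frequencies, each larger than $2^q$. Hence

$$|U_q*g|\le C_k2^{-q(k-1)}b_{[W_q]}=C_kn_q^{-(k-1)ap}\,b_{[W_q]}.$$

Since $a>0$, a sufficiently large $k$ gives (17).

Take $\gamma,\gamma'$ that differ only at $q$. Their values there are $1$ and $0$ if $d=\infty$, and $1$ and $e^{2\pi i/d}$ otherwise. Then $|\gamma_q^m-(\gamma'_q)^m|$ is a positive constant. Put $h=f^\gamma*g$ and $h'=f^{\gamma'}*g$. By (15) and (17),

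$$h\ge C^{-1}\beta_qB_q,\qquad |h-h'|\le C\beta_qn_q^{-1/2}B_q,\qquad \int\frac{(h-h')^2}{h}\,dx\le\frac C{n_q}.$$

For $n\le n_q$, the $\chi^2$-divergence between the laws of the two samples is therefore bounded by a constant $A$. Le Cam's two-point bound (Tsybakov [16], Section 2.2 and Theorem 2.2) and (16) give

$$R_m(n)\ge\frac{e^{-A}}{16}\|f_m^\gamma-f_m^{\gamma'}\|_2^2\ge C^{-1}q^{-6m}n_q^{-\ell_\nu(m)}.$$

For $n\ge2$, take the least $q$ assigned to $\nu$ with $n_q\ge n$. The corresponding numbers $n_q$ form a geometric progression, so $n_q\le Cn$ and $q\le C\ln n$. Thus

$$R_m(n)\ge C^{-1}(\ln n)^{-6m}\,n^{-\ell_\nu(m)}.$$

If $\rho(m)<1$, then $\ell_\nu(m)$ can be taken arbitrarily close to $\rho(m)$. Together with Step 4, this shows that $\mathcal C$ has profile $\rho$ and the stated risks. ∎

Call $S\subset\mathbb N$ *saturated* if $m\in S$ whenever some nonempty $K\subset S\cap[1,m]$ has $\gcd K$ dividing $m$. The empty set is allowed. When $\gcd S=1$, this says that $S\cup\{0\}$ is a saturated numerical semigroup; see Rosales et al. [17]. The notion comes from Zariski's saturation of curve singularities. Its link with Lipschitz inequalities between monomials, which underlies Theorem 4(a), goes back to Pham-Teissier [18].

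**Corollary 8.** *Assume (I) or (II). A set $S\subset\mathbb N$ equals $\{m:R_m(n)=O(1/n)\}$ for some nonempty $\mathcal C\subset\mathcal A$ if and only if it is saturated. The class can be chosen convex if and only if $S$ is empty or has the form $\{m_0,m_0+1,\dots\}$.*

*Proof.* Necessity follows from Theorem 4(a) and (b). For $S=\mathbb N$, a one-element class suffices.

Let $S\ne\mathbb N$ be saturated. For each $m\notin S$, let $\ell_m$ be the line through $(p,s)$ and $(m+1,1)$. Put $d_m=\gcd(S\cap[1,m])$, or $d_m=\infty$ if this intersection is empty. Saturation gives $d_m\nmid m$. Define $\rho$ by (7) using these pairs.

If $m\notin S$, then $\rho(m)\le\ell_m(m)<1$. If $k\in S$, then $d_m\mid k$ for each $m\notin S$ with $m>k$, and $\ell_m(k)\ge1$ for each $m\notin S$ with $m<k$. Hence $\rho(k)=1$. Theorem 7 supplies the class. If $S$ is empty or of the form $\{m_0,m_0+1,\dots\}$, all $d_m$ are infinite and the class is convex. ∎

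**Remark 9.** Let $g$ be uniform on $[-1/2,1/2]$ and let $\Omega=7$. Setting (I) holds with $(p,s)=(1/2,1/2)$. The single line $\ell\equiv1/2$ with $d=2$ gives a class with

$$R_m(n)=O(1/n)\quad(m\text{ even}),\qquad R_m(n)=n^{-1/2+o(1)}\quad(m\text{ odd}).$$

Thus both inequalities in Theorem 4(b) can fail without convexity. Some implications survive, however. For any noise and any class bounded in $L^2$, parametric rates for $f_3$ and $f_5$ force the parametric rate for $f_7$, although 7 is not a sum of threes and fives. They do not force it for $f_4$, since $\{3,5,6,7,\dots\}$ is saturated.

## 4 CONCLUSIONS

Over a convex class bounded in $L^2$, a higher convolution power is never harder to estimate and the successive gains diminish, up to factors depending only on the order. This holds for any known noise density and any sample size. Over a nonconvex class, the noise can hide a root of unity, and the difficulty can then depend on the divisors of the order. In settings (I) and (II), Theorem 7 lists every possible profile.

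The characterization concerns polynomial exponents up to the parametric one, so it does not distinguish between logarithmic rates. We have not determined the profiles of subclasses of $\mathcal F(\alpha,L)$ when the noise has only finite smoothness. In that case the decay of $g^{\rm ft}$ and its zeros would have to be treated together.
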